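# When Reloading Settles: A Graph Criterion for Repeated Reconfiguration of Action Theories

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Reconfigurable Action Theory (RAT), unloading a module and loading it again may change the state. We ask whether repeating such a change must eventually stop having an effect. We assume single-valued initializers and transitions whose targets are forced by propagating the causal laws. Under these assumptions, we determine exactly which dependency graphs guarantee that repetition settles. The graphs record the sign and timing of each dependency between fluents. If the graph avoids four patterns, every repeatable action sequence reaches a fixed configuration within $n$ repetitions, where $n$ is the number of fluents present at its start. This bound is optimal. Every other graph is the graph of a system in which a sequence of loads and unloads oscillates forever. For systems built from single fluents and a given stock of strong components, predicting the result of a binary-encoded number of repetitions is in P if the stock avoids the patterns, and PSPACE-complete otherwise.

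## 1. Introduction

Reasoning about actions usually concerns the outcome of one action or one plan. Maintenance procedures raise a further question, because they are run many times. An agent harness may reload a plugin, apply a policy, and refresh a provider after every task. Its designer would like these repetitions to lead to a stable configuration.

Ji's Reconfigurable Action Theories [1] make this question precise. A RAT system has modules of causal laws, and actions that load and unload them. Ji gives an ordering condition under which an action has at most one successor, and observes that a reload need not restore the previous state. We ask what happens next: *if the same reconfiguration is repeated, must the state stop changing, and how soon?*

The ordering condition does not answer this question. It concerns the laws used in one step, whereas inertia carries values between steps that use different laws. Dependencies belonging to different modules can therefore form feedback even if those modules are never active together.

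Consider a setting shared by a server and its clients, with modules that copy it between the server and one client. With three clients, a fixed sequence of such modules can exchange two values forever. With two clients, every sequence settles. For pure copying, this difference follows from a theorem of East, Gadouleau, and Mitchell [4]. We find the boundary for general causal laws, including Boolean conditions, indirect effects, defined fluents, and initializers. We also find the optimal number of repetitions.

Throughout, initializers are single-valued and executions consist of *forced* transitions, whose targets can be obtained by propagation. Every transition satisfying Ji's ordering condition is forced. Our results are as follows.

1. *An exact criterion.* We identify four obstructions in a graph of signed and timed dependencies. Repetition settles in all systems with a given graph exactly when that graph has no obstruction (Theorems 2 and 3). These are also exactly the graphs that guarantee a star-free language of successful action sequences (Corollary 1).
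2. *An optimal bound.* Without an obstruction, $n$ repetitions suffice, where $n$ counts the fluents present at the start. The length of the sequence and the modules it loads temporarily do not affect the bound. The proof rests on a convergence theorem for Boolean maps with noncrossing certificates (Theorem 1).
3. *A complexity dichotomy.* For systems built from single fluents and a given stock of strong components, prediction after a binary-encoded number of repetitions is polynomial if no component has an obstruction. Allowing copies of any one obstructed component makes it PSPACE-complete (Theorem 4).

Section 2 recalls RAT and defines forced transitions. Section 3 introduces the graph, and Section 4 studies noncrossing maps. Section 5 proves the results about repetition. Sections 6 and 7 discuss earlier work and limitations.

## 2. Preliminaries

### 2.1. RAT systems and transitions

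We recall the finite ground systems of [1, Sections 3–4], whose semantics is based on nonmonotonic causal theories [2]. A system $\mathcal R$ has a core and a finite set of modules. Each declares basic fluents, defined fluents, and actions, and has laws of the forms

$$
\mathsf{caused}\ h\ \mathsf{if}\ \psi,\qquad
\mathsf{caused}\ \ell\ \mathsf{if}\ \psi\ \mathsf{after}\ a\land\varphi,\qquad
\mathsf{nonexecutable}\ a\ \mathsf{if}\ \varphi .
$$

These are *static*, *dynamic*, and *nonexecutability* laws. The head $h$ is a literal or $\bot$, and $\ell$ is a basic literal. A dynamic law with $\psi=\top$ is written $a\ \mathsf{causes}\ \ell\ \mathsf{if}\ \varphi$. We put all formulas in negation normal form and write $\bar\ell$ for the complement of $\ell$.

For a module set $K$, the description $\mathcal D[K]$ is the union of the core and the modules in $K$. Its fluents form $\mathcal F[K]$. A *configuration* $\langle K,s\rangle$ has a state $s$ containing one literal for each of these fluents. Configurations are always taken to be causally admissible. This means that $s$ consists exactly of its basic literals and the heads of those static laws of $\mathcal D[K]$ whose conditions hold in $s$.

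Each basic fluent outside the core is private to one module, whose initializer assigns it on loading. *We assume that initializers are single-valued.* Such an initializer is given by a formula $\iota_g$ for each private basic fluent $g$. Its atoms test whether a fluent is present, or is true, in the source state. An absent fluent fails the truth test.

An action of $\mathcal D[K]$ is *enabled* if no nonexecutability law blocks it, and it neither loads an active module nor unloads an inactive one. The next module set $K'$ is $K\cup\{M\}$ for $\mathit{load}(M)$, is $K\setminus\{M\}$ for $\mathit{unload}(M)$, and is otherwise $K$.

Fix a source $\langle K,s\rangle$ and an action $a$. A dynamic law of $\mathcal D[K]$ for $a$ is *applicable* if $\ell$ and $\psi$ mention only fluents in $\mathcal F[K']$. The *selected rules* are $h\Leftarrow\psi$ for each static law of $\mathcal D[K']$, and $\ell\Leftarrow\psi$ for each applicable dynamic law with $s\models\varphi$. Let $Y$ be the initial assignment to the new basic fluents, which is empty unless $a$ is a load.

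There is a *transition* to $\langle K',t\rangle$ exactly when $a$ is enabled and the state $t$ satisfies

$$
t=\{h\mid h\Leftarrow\psi\text{ is selected},\ t\models\psi\}\ \cup\ \{\ell\in s\cap t\mid \ell\text{ is basic}\}\ \cup\ Y. \tag{1}
$$

This is the reduct test of [1, Section 5]. It implies that the target is admissible.

### 2.2. Forced transitions

A system that makes free choices can avoid settling by choosing differently each time. We therefore study transitions whose targets can be derived without a choice. The derivation follows the three-valued propagation used for logic programs [10].

A literal set $X$ *establishes* a formula if the formula evaluates to true when the literals in $X$ are read as true and all other literals as false. It *refutes* the formula if it establishes its negation. Given a source and an action, start with $X=Y$ and repeatedly add a literal $\ell$ over $\mathcal F[K']$ in either of the following cases.

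- **(P1)** $X$ establishes the body of a selected rule with head $\ell$.
- **(P2)** $\ell$ is a defined literal or a basic literal in $s$, and $X$ refutes the body of every selected rule with head $\bar\ell$.

**Definition 1 (Forced transition).** A transition is *forced* if the final set $X$ is its target state. An execution is forced if all its transitions are forced.

Call a transition *ordered* if $\mathcal F[K']$ can be ordered so that the body of each selected literal-headed rule mentions only fluents preceding its head. This is the condition of [1, Proposition 3].

**Lemma 1.** *A forced transition is the only transition with its source and action. Every ordered transition is forced.*

*Proof.* Let $t$ be any target. We show by induction that $X\subseteq t$ throughout propagation. In case (P1), the established body is true in $t$, so (1) gives $\ell\in t$. In case (P2), none of the three sets in (1) contains $\bar\ell$, so again $\ell\in t$. This proves the first assertion.

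For an ordered transition, suppose that the literals of $t$ preceding a fluent $f$ have been derived. The body of each rule for $f$ or $\neg f$ is then established if it is true in $t$, and refuted otherwise. Let $\ell\in t$ be the literal on $f$. By (1), it belongs to $Y$, or follows by (P1), or is a basic literal of $s$. In the last case (P2) applies, because no rule for $\bar\ell$ has a body true in $t$. ∎

Forced transitions may also use cyclic laws. For example, let basic fluents $p_i$ mean that an access level is at least $i$, with the laws

$$
\mathsf{caused}\ p_i\ \mathsf{if}\ p_{i+1},\qquad \mathsf{caused}\ \neg p_{i+1}\ \mathsf{if}\ \neg p_i .
$$

An action that causes one $p_i$ gives a transition that is forced but not ordered.

## 3. Scripts and dependency graphs

### 3.1. Motivating examples

A failover module has a private basic fluent $\mathit{pick}$, initialized to the negation of a core basic fluent $\mathit{primary}$. Its laws are

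$$
\mathsf{caused}\ \mathit{primary}\ \mathsf{if}\ \mathit{pick},\qquad
\mathsf{caused}\ \neg\mathit{primary}\ \mathsf{if}\ \neg\mathit{pick}.
$$

Each reload reverses $\mathit{primary}$, although every transition is ordered.

Oscillation can also occur without negation. Call $\langle\mathit{load}(M),\mathit{unload}(M)\rangle$ a *pulse* of $M$. Over a core with basic fluents and no laws, pulsing a module with the laws $\mathsf{caused}\ g\ \mathsf{if}\ f$ and $\mathsf{caused}\ \neg g\ \mathsf{if}\ \neg f$ performs the assignment $g:=f$. Let $c$ be the server's copy of a setting and $x,y,z$ the clients' copies. The six pulses

$$
c:=x;\quad z:=c;\quad c:=y;\quad x:=c;\quad c:=z;\quad y:=c \tag{2}
$$

exchange the values of $x$ and $y$ each time they are run.

### 3.2. Scripts and settling

**Definition 2 (Script).** A *script* is a finite action sequence in which the loads and unloads of each module alternate and are equal in number. It may contain any other actions.

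Executing a script restores the module set. Every sequence that can be executed twice in succession is a script, since its first load or unload of each module must be enabled both times.

Given a forced execution of repetitions of a script $\alpha$ from $\mathcal C_0$, let $\mathcal C_k$ be the configuration after $\alpha^k$. The execution *settles within $k$ repetitions* if $\mathcal C_{k+1}=\mathcal C_k$. By Lemma 1, all further repetitions are then possible and have the same result.

### 3.3. The dependency graph

The graph collects the dependencies of all modules, whether or not they can be active together.

**Definition 3 (Dependency graph).** The vertices of $G(\mathcal R)$ are the fluents of $\mathcal R$. Consider a static or dynamic law whose head is a literal on $g$. Each literal on a fluent $f$ in its conditions gives an arc $f\to g$.

- The arc is *positive* if this literal and the head are both negated or both unnegated. Otherwise it is *negative*.
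- The arc is *immediate* if the literal occurs in $\psi$, and *delayed* if it occurs in $\varphi$.

A truth test on $f$ in $\iota_g$ gives a delayed arc $f\to g$, which is positive exactly when the test is unnegated. Immediate loops are discarded. Arcs with the same endpoints, sign, and timing are identified.

Inertia, presence tests, constraints, and nonexecutability laws contribute no arcs. By a *graph* we mean a finite directed graph with such signs and timings and no immediate loops. Cycles are directed and simple. The sign of a cycle is the product of the signs of its arcs.

**Definition 4 (Obstruction).** An *obstruction* is any of the following.

- **(O1)** A negative cycle, possibly a loop.
- **(O2)** A cycle of length at least three.
- **(O3)** A cycle of length two whose arcs are both delayed.
- **(O4)** A vertex that forms cycles of length two with three different vertices.

The failover module contains (O1), and the server example contains (O4).

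To *negate* a fluent is to replace it, in all laws, states, and initializers, by a fluent standing for its negation. This renaming preserves transitions and propagation. It reverses the signs of the non-loop arcs at that fluent.

A strong component is a *line* if, after negating some fluents, its vertices can be numbered $1,\ldots,m$ so that:

- **(L1)** every arc inside it is positive, and is a loop or joins consecutive vertices;
- **(L2)** no two consecutive vertices have delayed arcs in both directions.

**Lemma 2.** *In a graph without an obstruction, every strong component is a line.*

*Proof.* Every arc in a strong component lies on a cycle. Since (O2) is absent, each non-loop arc therefore has a reverse arc. An undirected cycle on three or more vertices would now give (O2), so the underlying simple graph is a tree. Since (O4) is absent, this tree is a path.

Since (O1) is absent, all loops are positive, and all arcs between two given neighbours have the same sign. Moving along the path and negating fluents as needed gives (L1). The absence of (O3) gives (L2). ∎

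Arcs between different strong components are unrestricted.

## 4. Noncrossing maps

On a line, the reasons for a true value and the reasons for a false value cannot pass each other. This section formalizes that property and bounds the number of iterations it permits.

### 4.1. Certificates

Let $A,B$ be finite linearly ordered sets, possibly empty, and let $F:\{0,1\}^A\to\{0,1\}^B$. A *certificate* for output $j$ at input $x$ is a set $W\subseteq A$ such that

- $x_i=F(x)_j$ for all $i\in W$, and
- $F(x')_j=F(x)_j$ whenever $x'$ agrees with $x$ on $W$.

Write $W<W'$ if every element of $W$ precedes every element of $W'$.

**Definition 5 (Noncrossing map).** The map $F$ is *noncrossing* if, at each $x$, its outputs have certificates $W_j$ such that

$$
j<j'\ \text{ and }\ F(x)_j\ne F(x)_{j'}\quad\text{imply}\quad W_j<W_{j'}.
$$

**Lemma 3.** *Noncrossing maps are monotone. They are closed under composition, fixing inputs to constants, and discarding outputs.*

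*Proof.* If $x\le x'$ and $F(x)_j=1$, then $x'$ agrees with $x$ on $W_j$. Hence $F(x')_j=1$.

For $F'\circ F$, take certificates $W_j$ for $F$ at $x$ and $W'_k$ for $F'$ at $F(x)$. Then $\bigcup_{j\in W'_k}W_j$ is a certificate for output $k$. Suppose outputs $k<k'$ have different values. Any $j\in W'_k$ and $j'\in W'_{k'}$ satisfy $j<j'$ and $F(x)_j\ne F(x)_{j'}$, so $W_j<W_{j'}$.

When inputs are fixed, remove them from the certificates. When outputs are discarded, keep the remaining certificates. ∎

### 4.2. Iterating a noncrossing map

**Theorem 1 (Convergence of noncrossing maps).** *Every noncrossing map $F:\{0,1\}^n\to\{0,1\}^n$ satisfies $F^{n+1}=F^n$.*

*Proof.* We first remove the coordinates that become independent of the input. We then follow the boundaries between zeros and ones in the remaining coordinates.

*(i) Remove the constant coordinates.* By monotonicity, $F^k(\mathbf 0)$ is nondecreasing in $k$, $F^k(\mathbf 1)$ is nonincreasing, and every $F^k(x)$ lies between them. Whenever this pair of vectors changes, they agree on an additional coordinate. Once the pair fails to change, it stays fixed.

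Let $z$ be the number of coordinates on which the limits agree. The limits are reached within $z$ iterations. They are fixed points, and the subcube between them is invariant and contains every $F^z(x)$.

Put $m=n-z$. If $m=0$, the theorem follows. Otherwise, Lemma 3 shows that $F$ induces a noncrossing map $H$ on the $m$ free coordinates, with $H(\mathbf 0)=\mathbf 0$ and $H(\mathbf 1)=\mathbf 1$. It suffices to prove $H^m=H^{m-1}$. No output of $H$ is constant, so all its certificates are nonempty.

*(ii) Describe the motion of boundaries.* For $1\le p<m$, say that $x$ has a *rise* at $p$ if $x_px_{p+1}=01$, and a *fall* if $x_px_{p+1}=10$. For $0\le p\le m$, put

$$
e_p=0^p1^{m-p},\qquad \bar e_p=1^p0^{m-p}.
$$

Suppose $H(x)$ has a rise at $q$. Then $W_q<W_{q+1}$, and $x$ is zero on the first set and one on the second. Thus $x$ has a rise at some $p$ with

$$
\max W_q\le p<\min W_{q+1}.
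$$

The vector $e_p$ agrees with $x$ on both certificates, so $H(e_p)$ also has a rise at $q$. In the same way, each fall of $H(x)$ is a fall of $H(\bar e_p)$ for some fall $p$ of $x$.

Since $e_p$ has no fall, neither does $H(e_p)$. Likewise, $H(\bar e_p)$ has no rise. Hence there are maps $u,d$ on $\{0,\ldots,m\}$ with

$$
H(e_p)=e_{u(p)},\qquad H(\bar e_p)=\bar e_{d(p)}.
$$

They fix $0$ and $m$, and are nondecreasing because $H$ is monotone. For every $x$ we have shown that

$$
\mathsf{Rises}(H(x))\subseteq u(\mathsf{Rises}(x)),\qquad
\mathsf{Falls}(H(x))\subseteq d(\mathsf{Falls}(x)). \tag{3}
$$

*(iii) Bound the time spent moving.* Count the points not fixed by $u$ and those not fixed by $d$, and let $r\le m-1$ be the larger count. An orbit of a nondecreasing map on a chain is monotone. It therefore visits distinct non-fixed points until it reaches a fixed point. All orbits of $u$ and $d$ thus reach fixed points within $r$ steps.

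Write $x^k=H^k(x)$, and let $k\ge r$. By (3), every rise of $x^k$ is fixed by $u$ and every fall is fixed by $d$. Consequently, the rises and falls of $x^{k+1}$ are subsets of those of $x^k$.

*(iv) Bound the remaining changes.* For $k\ge r$, the first coordinate does not change. This is clear if $x^k$ is constant. If its first boundary is a rise at $p$, then $x^k\le e_p=H(e_p)$, so $x^{k+1}_1=0$. If it is a fall at $p$, then $x^k\ge\bar e_p=H(\bar e_p)$, so $x^{k+1}_1=1$. The symmetric argument with the last boundary shows that the last coordinate does not change.

The number of rises minus the number of falls equals $x^k_m-x^k_1$, and so is constant for $k\ge r$. A vector is determined by its first coordinate and its boundaries. Each change from time $r$ on therefore removes at least one rise and at least one fall.

One of $u,d$ has only $m-1-r$ fixed points in $\{1,\ldots,m-1\}$. Hence $x^r$ has at most $m-1-r$ boundaries of the corresponding kind, and at most $m-1-r$ changes remain. Once an iteration makes no change, no later one does. Thus $x^m=x^{m-1}$. ∎

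### 4.3. Maps defined by local equations

Static laws relate values within the target state, so a transition is described by simultaneous equations. The following lemma handles such equations.

**Lemma 4.** *Let $A,B\subseteq\{1,\ldots,m\}$, and let $\Phi:\{0,1\}^A\times\{0,1\}^B\to\{0,1\}^B$ be monotone. Suppose that $\Phi_j(x,y)$ depends only on the $y_i$ with $|i-j|\le1$ and on the $x_i$ with $i\in P_j\subseteq A$, where*

$$
j<j',\ i\in P_j,\ i'\in P_{j'}\quad\text{imply}\quad i\le i'. \tag{4}
$$

*Let $F(x)$ be the least solution of $y=\Phi(x,y)$. Then $F$ is noncrossing.*

*Proof.* The least solution is the limit of the increasing sequence $y^0(x)=\mathbf 0$, $y^{k+1}(x)=\Phi(x,y^k(x))$.

Fix $x$. Partition $B$ into *runs*, the maximal sets of consecutive integers on which $F(x)$ is constant. For a run $I$ with value $b$, put

$$
P_I=\bigcup_{j\in I}P_j,\qquad W_I=\{i\in P_I\mid x_i=b\}.
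$$

We show that $W_I$ is a certificate for every output in $I$. Let $x'$ agree with $x$ on $W_I$. Note that $F(x)$ has value $1-b$ at each index of $B\setminus I$ adjacent to $I$.

If $b=1$, then $x\le x'$ on $P_I$, and every $y^k(x)$ is zero at the indices adjacent to $I$. Assume inductively that $y^k(x)\le F(x')$ on $I$. For $j\in I$,

$$
y^{k+1}(x)_j=\Phi_j(x,y^k(x))\le\Phi_j(x',F(x'))=F(x')_j .
$$

Passing to the limit gives $F(x')=1$ on $I$.

If $b=0$, then $x'\le x$ on $P_I$, and $F(x)$ is one at the adjacent indices. Assume inductively that $y^k(x')=0$ on $I$. For $j\in I$,

$$
y^{k+1}(x')_j=\Phi_j(x',y^k(x'))\le\Phi_j(x,F(x))=0 .
$$

Hence $F(x')=0$ on $I$.

Finally, let $I<I'$ be runs with different values. The sets $W_I$ and $W_{I'}$ are disjoint, so (4) gives $W_I<W_{I'}$. ∎

## 5. Properties of repeated reconfiguration

### 5.1. A forced transition on a line

We identify states with Boolean vectors and write $s|_C$ for the values of the fluents of $C$ present in $s$. The *inputs* of a strong component are the fluents outside it that have an arc into it.

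**Lemma 5.** *Let $C$ be a line of $G(\mathcal R)$, negated and numbered as in (L1) and (L2). Fix a module set $K$, an action $a$, and the source and target values of the inputs of $C$. There is a noncrossing map $F$ such that every forced transition $\langle K,s\rangle\xrightarrow{a}\langle K',t\rangle$ with these input values satisfies $t|_C=F(s|_C)$.*

*Proof.* We construct equations satisfying Lemma 4, and then show that $t|_C$ is their least solution.

*(i) Construct the equations.* Put $A=C\cap\mathcal F[K]$ and $B=C\cap\mathcal F[K']$. Let $x$ range over source values on $A$ and $y$ over target values on $B$. All inputs and presence tests have fixed values.

For a law with literal head $\ell$, let $\psi^\ell$ be its condition $\psi$ with each occurrence of the literal $\bar\ell$ replaced by $\bot$. Note that $\psi^\ell$ implies $\psi$. For a literal $\ell$ over $B$, let $c_\ell(x,y)$ be the disjunction of

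- $\psi^\ell(y)$, over the static laws of $\mathcal D[K']$ with head $\ell$, and
- $\varphi(x)\land\psi^\ell(y)$, over the applicable dynamic laws with head $\ell$.

For $g\in B$, define

$$
\Phi_g(x,y)=
\begin{cases}
\iota_g(x), & g\text{ is a new basic fluent},\\
c_g(x,y)\lor\bigl(x_g\land\neg c_{\neg g}(x,y)\bigr), & g\text{ is any other basic fluent},\\
c_g(x,y)\lor\neg c_{\neg g}(x,y), & g\text{ is defined}.
\end{cases}
$$

By (L1) and the replacement above, fluents of $C$ occur only unnegated in $c_g$ and $\iota_g$, and only negated in $c_{\neg g}$. Thus $\Phi$ is monotone. Also by (L1), $\Phi_j$ uses $y_i$ only if $|i-j|\le1$.

Let $P_j$ consist of those $i\in A$ that equal $j$ or have a delayed arc to $j$. Then $P_j\subseteq\{j-1,j,j+1\}$. A violation of (4) would require $j+1\in P_j$ and $j\in P_{j+1}$, contrary to (L2). Lemma 4 now gives a noncrossing map $F$.

*(ii) The target is a solution.* If a selected rule $\ell\Leftarrow\psi$ has a body true in $t$, then $\ell\in t$, so $\psi^\ell$ is also true in $t$. Thus $c_\ell(s|_C,t|_C)$ holds exactly when $\ell$ belongs to the first set in (1).

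A new basic fluent has the value given by its initializer. Consider any other $g\in B$, and let $\ell\in t$ be its literal. Equation (1) shows that $c_{\bar\ell}$ is false. It also shows that either $c_\ell$ is true, or $g$ is basic and $\ell\in s$. In each case $\Phi_g(s|_C,t|_C)=t_g$.

*(iii) The target is the least solution.* Let $w$ equal $F(s|_C)$ on $B$ and $t$ elsewhere. By (ii), $w\le t$. We show by induction that $w$ satisfies every literal derived by propagation. These literals belong to $t$, so only unnegated literals $g$ with $g\in B$ need checking.

If $g$ is a new basic fluent, then $w_g=\iota_g(s|_C)=t_g=1$. Otherwise, let $X\subseteq t$ be the set derived before $g$, which $w$ satisfies by induction.

- In case (P1), $X$ establishes the body $\psi$ of a selected rule for $g$. Since $\neg g\notin X$, it also establishes $\psi^g$. Hence $c_g(s|_C,w|_C)=1$.
- In case (P2), all selected bodies for $\neg g$ are false in $w$. Hence $c_{\neg g}(s|_C,w|_C)=0$. Moreover, $g$ is defined or $s_g=1$.

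In both cases $w_g=\Phi_g(s|_C,w|_C)=1$. Since the transition is forced, propagation derives all of $t$. Therefore $w=t$. ∎

### 5.2. Graphs without an obstruction

A *chain* is a sequence of distinct strong components, each having an arc to the next. Let $h(K)$ be the largest number of fluents of $\mathcal F[K]$ in a chain of $G(\mathcal R)$. Clearly $h(K)\le|\mathcal F[K]|$.

**Theorem 2 (Settling).** *Let $\mathcal R$ have single-valued initializers, and suppose that $G(\mathcal R)$ has no obstruction. Let $\alpha$ be a script, let $\mathcal C_0=\langle K,s\rangle$, and put $h=h(K)$. If $\alpha^{h+1}$ has a forced execution from $\mathcal C_0$, then $\mathcal C_{h+1}=\mathcal C_h$. In particular, $\alpha$ can then be repeated forever and settles within $|\mathcal F[K]|$ repetitions.*

*Proof.* By Lemma 2, we may assume that all strong components satisfy (L1) and (L2). For a component $C$, let $h_C\le h$ be the largest number of fluents of $\mathcal F[K]$ in a chain ending at $C$.

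For $0\le k\le h$, *round $k$* is the part of the execution from $\mathcal C_k$ to $\mathcal C_{k+1}$, including both ends. All rounds have the same sequence of actions and module sets. Let $x^k$ be the values on $C$ in $\mathcal C_k$. We prove the following claims by induction in a topological order of the components.

1. The vector $x^k$ is the same for all $k$ with $h_C\le k\le h+1$.
2. The sequence of values on $C$ during round $k$ is the same for all $k$ with $h_C\le k\le h$.

Let $r$ be the maximum of $h_{C'}$ over the other components $C'$ with an arc into $C$, or zero if there are none. Put $m=|C\cap\mathcal F[K]|$, so that $h_C=r+m$.

By induction, the inputs of $C$ take the same sequence of values in all rounds $k\ge r$. Lemma 5 therefore gives one noncrossing map for each position of $\alpha$, valid in all these rounds. Their composition $F$ is a noncrossing map on $\{0,1\}^m$, and

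$$
x^k=F^{k-r}(x^r)\qquad(r\le k\le h+1).
$$

Theorem 1 gives the first claim. The maps for the individual positions determine all values on $C$ in round $k$ from $x^k$, which gives the second.

The first claim, applied to every component, yields $\mathcal C_{h+1}=\mathcal C_h$. ∎

The bound does not count fluents that exist only in the middle of the script. Nor does it require the script to be executable from any state other than those visited.

**Proposition 1.** *For every $n\ge1$, there is a system with $n$ fluents and no obstruction in which a forced execution of a repeated script needs $n$ repetitions to settle.*

*Proof.* Take core basic fluents $f_1,\ldots,f_n$, initially false, and no core laws. Module $M_1$ has the law $\mathsf{caused}\ f_1\ \mathsf{if}\ \top$. For $i>1$, module $M_i$ has the law $\mathsf{caused}\ f_i\ \mathsf{if}\ f_{i-1}$. The graph is acyclic and all transitions are ordered. Let the script pulse $M_n,\ldots,M_1$ in this order. After $k\le n$ repetitions, exactly $f_1,\ldots,f_k$ are true. ∎

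*Why uniqueness alone is insufficient.* Take core basic fluents $p,q$ and no core laws. Let $M$ have the laws

$$
\mathsf{caused}\ p\ \mathsf{if}\ p,\qquad
\mathsf{caused}\ \neg p\ \mathsf{if}\ \neg p,\qquad
\mathsf{caused}\ \bot\ \mathsf{if}\ (p\land q)\lor(\neg p\land\neg q).
$$

Its pulse performs $p:=\neg q$. Follow it by a pulse performing $q:=p$. The graph has only the arc $p\to q$, and every step has exactly one successor. Nevertheless, the script reverses $q$ forever. Loading $M$ is not forced, because the constraint selects between two self-supported values. Thus forcedness cannot be weakened to uniqueness of the successor in Theorem 2.

### 5.3. Graphs with an obstruction

Each obstruction permits oscillation by loading and unloading alone.

**Theorem 3 (Oscillation).** *Let $G$ be a graph with an obstruction. There are a system $\mathcal R_G$ with dependency graph $G$, a script $\beta$ consisting of pulses, an initial configuration, and a literal $b$ with the following property. Every $\beta^k$ has a forced execution, and $b$ holds at its end exactly when $k$ is odd.*

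*Proof.* Make the vertices of $G$ core basic fluents. There are no core laws and no private fluents. For each arc $e$ from $f$ to $g$, let $\ell=f$ if $e$ is positive and $\ell=\neg f$ otherwise. Introduce a module $M_e$. If $e$ is immediate, its laws are

$$
\mathsf{caused}\ g\ \mathsf{if}\ \ell,\qquad \mathsf{caused}\ \neg g\ \mathsf{if}\ \bar\ell .
$$

If $e$ is delayed, its laws are

$$
\mathit{unload}(M_e)\ \mathsf{causes}\ g\ \mathsf{if}\ \ell,\qquad
\mathit{unload}(M_e)\ \mathsf{causes}\ \neg g\ \mathsf{if}\ \bar\ell .
$$

For each cycle of two delayed arcs, add a module whose own unloading has the effects of both arcs.

The dependency graph is exactly $G$. From the empty module set, a pulse of $M_e$ performs $g:=\ell$ and leaves all other values unchanged. A pulse of an additional module performs its two assignments simultaneously. All these transitions are ordered, since immediate arcs are not loops.

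If $G$ has a negative cycle $v_1\to\cdots\to v_j\to v_1$, pulse its arcs in this order. This reverses $v_1$. Take $b=v_1$, initially false.

Otherwise, all cycles are positive. We can then negate fluents so that the arcs of a chosen obstruction are positive. Each remaining obstruction allows two values to be exchanged.

- For (O2), with cycle $v_1\to\cdots\to v_j\to v_1$, perform $v_3:=v_2;\ \ldots;\ v_j:=v_{j-1}$, followed by $v_2:=v_1;\ v_1:=v_j$. This exchanges $v_1$ and $v_2$.
- For (O3), pulse the additional module of the cycle.
- For (O4), use script (2).

Start the two exchanged fluents with different values, and let $b$ be the one that is initially false. In the original vocabulary, $b$ is a literal. ∎

### 5.4. Describing the successful action sequences

A *goal* $Q$ is a Boolean combination of tests that a module is active, a fluent is present, or a fluent is true. Let $L(\mathcal R,\mathcal C_0,Q)$ be the set of action sequences having a forced execution from $\mathcal C_0$ that ends in $Q$. This language is regular because there are finitely many configurations.

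By Schützenberger's theorem [11], a regular language $L$ is star-free exactly when there is a $k$ such that

$$
\gamma\alpha^k\delta\in L\iff\gamma\alpha^{k+1}\delta\in L
\qquad\text{for all words }\gamma,\alpha,\delta. \tag{5}
$$

These are also the languages definable in first-order logic over the ordered positions of a word [12].

**Corollary 1 (Characterization).** *For a graph $G$ with $n$ vertices, the following are equivalent. Here $\mathcal R$ ranges over systems with single-valued initializers and dependency graph $G$.*

1. *$G$ has no obstruction.*
2. *In every $\mathcal R$, every forced execution that repeats a script forever settles.*
3. *Every such execution settles within $n$ repetitions.*
4. *Every language $L(\mathcal R,\mathcal C_0,Q)$ is star-free.*

*Proof.* Theorems 2 and 3 show that the first three statements are equivalent.

Suppose that $G$ has no obstruction, and take $k=n+2$. If either word in (5) is in the language, then $\alpha$ is executed twice in succession and is a script. Apply Theorem 2 at the configuration reached by $\gamma$. Repetition number $n+1$ starts and ends at the same configuration, so it can be duplicated or removed. This proves (5).

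If $G$ has an obstruction, use the system of Theorem 3 with goal $b$. Its language contains $\beta^k$ exactly for odd $k$, so (5) fails. ∎

### 5.5. Repeated execution and its computational complexity

The *repeated execution problem* takes a system with initializer formulas $\iota_g$, a configuration $\mathcal C_0$, a script $\alpha$, a goal $Q$, and an integer $N\ge0$ written in binary. It asks whether $\alpha^N\in L(\mathcal R,\mathcal C_0,Q)$.

Let $\mathcal H$ be any set of strongly connected graphs that includes the single vertex without arcs. A system is *built from $\mathcal H$* if every strong component of its dependency graph is isomorphic to a member of $\mathcal H$.

**Theorem 4 (Complexity of repeated execution).** *For systems built from $\mathcal H$, the repeated execution problem is in P if no member of $\mathcal H$ has an obstruction, and is PSPACE-complete otherwise. Hardness holds for scripts of pulses, with no private fluents and at most one module active at a time.*

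*Proof.* A forced transition can be computed, or shown not to exist, in polynomial time. One runs propagation and checks that the action is enabled and that the result is a state satisfying (1). Simulating $\alpha^N$ with a binary counter therefore uses polynomial space.

Every obstruction lies within a strong component. If $\mathcal H$ has none, Theorem 2 shows that it suffices to simulate $\min(N,n+1)$ repetitions, where $n$ is the number of fluents. This takes polynomial time.

Now fix $H\in\mathcal H$ with an obstruction. We reduce from the PSPACE-complete problem of evaluating a quantified Boolean formula [13], written

$$
\mathsf Q_r y_r\cdots\mathsf Q_1y_1\,\theta(y_1,\ldots,y_r).
$$

*(i) Construct the system.* Take $r$ disjoint copies of the system in Theorem 3, with graphs $H_i$, scripts $\beta_i$, literals $b_i$, and the given initial values. Add core basic fluents $c_i,m_i$ for $1\le i\le r$, and $v_i$ for $0\le i\le r$, all initially false.

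Conjoin $c_i$ to the displayed condition of each law in the $i$th copy. Then $\beta_i$ acts as before when $c_i$ is true, and changes nothing when $c_i$ is false.

Suppose the formulas $\gamma,\chi$ do not mention $g$. The instruction "if $\gamma$ then $g:=\chi$" is performed by pulsing a module with the laws

$$
\mathsf{caused}\ g\ \mathsf{if}\ \gamma\land\chi,\qquad
\mathsf{caused}\ \neg g\ \mathsf{if}\ \gamma\land\neg\chi .
$$

Let $\circ_i$ be $\land$ if $\mathsf Q_i$ is universal and $\lor$ otherwise. The script $\alpha$ performs the following instructions.

1. Set $v_0:=\theta(b_1,\ldots,b_r)$.
2. For $i=1,\ldots,r$: first, if $\bar b_i$ then set $m_i:=v_{i-1}$; next, set $v_i:=m_i\circ_i v_{i-1}$.
3. For $i=1,\ldots,r$: set $c_i:=b_1\land\cdots\land b_{i-1}$, with $c_1:=\top$.
4. Run $\beta_1,\ldots,\beta_r$.

Every arc not inside some $H_i$ points forward in the order

$$
c_1,H_1,\ldots,c_r,H_r,\ v_0,m_1,v_1,\ldots,m_r,v_r .
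$$

The system is therefore built from $\mathcal H$. It has polynomial size, the script can be repeated forever, and all its transitions are ordered.

*(ii) Verify the computation.* Instructions 3 and 4 increment a binary counter. At the start of round $k$, where $0\le k<2^r$, the literals $b_i$ give the binary digits of $k$, with $b_1$ least significant.

We claim that if $b_1,\ldots,b_i$ are true at the start of round $k$, that round assigns to $v_i$ the value of $\mathsf Q_iy_i\cdots\mathsf Q_1y_1\,\theta$ with $y_j=b_j$ for $j>i$. Instruction 1 proves this for $i=0$.

For $i>0$, induction shows that the current $v_{i-1}$ is the value for $y_i=1$. The most recent round that assigned $m_i$ was round $k-2^{i-1}$. Its counter differs from the current one only in having $b_i$ false. By induction, $m_i$ is the value for $y_i=0$. Combining the two values by $\circ_i$ proves the claim.

In round $2^r-1$, all $b_i$ are true. The quantified formula is therefore true exactly when $v_r$ holds after $N=2^r$ repetitions. ∎

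## 6. Related work

*Reconfiguration.* Ji [1] introduced RAT and studied unique successors, preservation of behavior, loading order, and the complexity of reachability. The reloading example in [1, Section 5.5] prompted our question. Repeated scripts are not studied there. In software deployment, the corresponding concern is whether a script is idempotent, which is often checked by testing [14].

*Boolean networks.* Robert [3] proved that the $n$th iterate of an $n$-variable Boolean network with an acyclic interaction graph is constant. Theorem 2 keeps the bound $n$ while allowing feedback along lines and laws that change at every step. Its fixed configuration may depend on the initial state. Gadouleau and Richard [9, Theorem 3] give a short update sequence that takes every monotone network on a given tree to a fixed point. They choose the sequence, whereas we require every repeated sequence to settle. This is why branching is an obstruction here.

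*Semigroups of copying operations.* The closest earlier classification is due to East, Gadouleau, and Mitchell [4, Proposition 3 and Lemma 4]. They show that the transformation semigroup generated by the arcs of a digraph is aperiodic exactly when all strong components are paths. In our terms, this is eventual settling for modules that each copy one value along a positive arc. Our scripts for (O2) and (O4) adapt their constructions on cycles and stars. Corollary 1 extends the classification to general causal laws, where signs and timing add (O1) and (O3), and supplies the optimal bound.

*Monotone systems on a line.* That linear order and monotonicity restrict dynamics is a known principle. Smillie [7] and Smith [8] used it to prove asymptotic convergence for tridiagonal cooperative differential equations, and their results suggested the role of lines here. Tracking intervals of ones in monotone planar circuits goes back to Goldschlager [6]. Barrington, Lu, Miltersen, and Skyum [5] showed that such circuits of bounded width, with access to negated inputs, characterize $\mathsf{AC}^0$ and thus cannot compute parity. Noncrossing certificates express the same geometric idea in a form that also applies to cyclic equations. We are not aware of an earlier statement of the exact bound in Theorem 1.

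## 7. Discussion and conclusion

### 7.1. Limitations

- *Graphs and individual systems.* The criterion is exact for graphs. A particular system may settle despite an obstruction, for example because its nonexecutability laws prevent the oscillating script. The graph is syntactic, so removing redundant conditions may remove an obstruction.
- *Choice.* The results do not cover initializers with several outcomes or transitions that are not forced. Section 5.2 shows that unique successors alone do not suffice.
- *Intermediate states.* Settling concerns the configuration between repetitions. Values may continue to change during each repetition.

### 7.2. Future work

Theorem 4 uses many copies of an obstructed component. We leave open the longest oscillation that a single given strong component permits.

### 7.3. Conclusion

For single-valued initializers and forced transitions, four patterns in the dependency graph determine whether settling can be guaranteed from that graph. Without them, every repeatable script settles within $n$ repetitions, and its long-run result is computable in polynomial time. Any one of them permits permanent oscillation, and copies of it suffice to make prediction PSPACE-complete.
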